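# An Approximation Scheme for Real-time Busy Time Scheduling with (1+ε) Speed and Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In busy time scheduling, every job has a release time, a due date, a processing time and a demand. Jobs run without preemption on machines of capacity $g$, and a machine is paid for whenever it runs at least one job. Khandekar, Schieber, Shachnai and Tamir gave a 5-approximation and observed that any ratio below $3/2$ is NP-hard. For finite capacity, approximation schemes were known only for special cases in which all start times are fixed.

We show that an arbitrarily small resource augmentation yields an approximation scheme for the general problem. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm schedules all jobs within their windows on machines of speed $1+\varepsilon$ and capacity $(1+\varepsilon)g$. Its total busy time is at most $1+\varepsilon$ times the optimum for the original machines. The windows, processing times, demands and capacity are arbitrary. With speed $1+\varepsilon$ and the original capacity, we obtain the ratio $2+\varepsilon$ for arbitrary demands, and $1+\varepsilon$ for constant $g$ and integral demands. The last result also holds for moldable jobs.

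## 1 Introduction

A server that is switched on costs about the same whether it is lightly or heavily loaded. A scheduler should therefore make jobs overlap, as far as their time windows and the capacity of the servers allow.

The input is a set $\mathcal J$ of $n$ jobs and a capacity $g$. Job $J$ has a release time $r(J)$, a due date $d(J)$, a processing time $0<p(J)\le d(J)-r(J)$ and a demand $0<R(J)\le g$, all rational. A schedule gives each job a machine and an execution interval of length $p(J)$ inside its *window* $[r(J),d(J))$. The *load* of a machine at time $t$ is the total demand of the jobs that it runs at $t$, and may not exceed $g$. Any number of machines may be used. The *busy time* of a machine is the amount of time during which its load is positive. We write $\mathrm{OPT}$ for the least total busy time.

On a machine of *speed* $s$, job $J$ takes time $p(J)/s$, and its window is unchanged. Throughout, $\mathrm{OPT}$ refers to speed 1 and capacity $g$.

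### 1.1 Applications

Busy time models the energy used by a cluster, the rent paid for cloud servers and the switching cost of an optical line [8, 11, 13]. In the first two settings, extra speed and capacity correspond to a slightly higher clock rate and to slight oversubscription.

### 1.2 Related Work

A job with $d(J)=r(J)+p(J)$ is an *interval job*. For interval jobs of unit demand, the problem is NP-hard when $g=2$ [15]. First Fit is a 4-approximation for such jobs [8], and the algorithms of [1, 12] are 2-approximations (see [5]). Ren and Tang [13] obtained the ratio 4 for interval jobs with arbitrary demands.

Khandekar, Schieber, Shachnai and Tamir [11] studied the problem with windows and demands. They solved the case $g=\infty$ by dynamic programming, fixed the resulting start times, and applied First Fit. This gives the ratio 5, also for moldable jobs. Chang, Khuller and Mukherjee [5] reached 3 for unit demands by the same two-stage approach.

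Approximation schemes are known for unit-demand interval jobs that share a point [11]. Recently, Chen [6] gave one for interval jobs with constant $g$, and more generally with constantly many demands that are bounded away from zero. We know of no earlier scheme for jobs with windows and finite capacity, with or without augmentation.

Augmentation has been used for other non-preemptive problems with windows. Im, Li, Moseley and Torng [10] gave a $(1+\varepsilon)$-speed approximation scheme for throughput. Armbruster et al. [2] gave a $(2+\varepsilon)$-approximation, under augmentation, for unsplittable flow with time windows. Both algorithms take quasi-polynomial time.

### 1.3 Our Results

**Theorem 1.1** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm schedules any instance on machines of speed $1+\varepsilon$ and capacity $(1+\varepsilon)g$, with total busy time at most $(1+\varepsilon)\mathrm{OPT}$.*

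The extra capacity is necessary unless P = NP. In the reduction from Partition in [11], all jobs have length 1 and window $[0,1)$, so they overlap at any speed below 2. With capacity $g$ and speed $1+\varepsilon$, a ratio below $3/(2+2\varepsilon)$ would therefore decide Partition. Extra speed alone gives the following.

**Theorem 1.2** *For every fixed $\varepsilon>0$, any instance can be scheduled in polynomial time on machines of speed $1+\varepsilon$ and capacity $g$, with total busy time at most $(2+\varepsilon)\mathrm{OPT}$.*

A *moldable* job comes with a list of configurations $(p_i(J),R_i(J))$, of which the schedule selects one.

**Theorem 1.3** *For every fixed $\varepsilon>0$ and fixed integer $g$, moldable jobs with integral demands can be scheduled in polynomial time on machines of speed $1+\varepsilon$ and capacity $g$, with total busy time at most $(1+\varepsilon)\mathrm{OPT}$.*

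The degree of the polynomial grows very quickly with $1/\varepsilon$. We do not determine the best ratio without augmentation, and we do not prove that the extra speed is necessary.

**Techniques:** We describe the machines by a tree of local rules that creates empty slots, and pack the jobs into these slots. There are three difficulties.

First, a subproblem must know which jobs it receives from outside. There are $\Theta(\log n)$ length classes, so a polynomial table has room for only a constant number of bits per class. Section 2 meets this budget. Jobs whose windows do not end in the subproblem are described by a few monotone sequences. The others form $O(\log n)$ bundles, whose counts are stored with a precision that grows with their age. A potential function keeps old bundles rare.

Second, a job of tiny demand cannot be set aside, since its work may be negligible while a machine of its own is expensive. Our rules therefore certify that every job fits into the busy interval of some machine.

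Third, rounding small demands at every time scale would accumulate error. We avoid this by moving the rounding remainders among the machines.

We use shifting [9], linear grouping [7], balanced decomposition of expression trees [3] and boxing of small demands [4]. Recursing on a longest interval is the idea of the algorithm for $g=\infty$ in [11]. Passing counts of machines down a hierarchical grid appears in [6], and passing rounded job profiles to subproblems appears in [10].

**Organization:** Section 2 proves a general packing theorem. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3.

### 1.4 Preliminaries

Except in Section 5, we scale the demands so that $g=1$. It suffices to prove each theorem with errors bounded by an absolute constant times $\varepsilon$. We assume that $1/\varepsilon\ge4$ is an integer. Constants hidden by $O(\cdot)$ may depend on the fixed parameters.

The *work* of a job is its demand times its processing time. The total work is at most $g\cdot\mathrm{OPT}$. The *span* of a set of intervals is the length of their union.

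**Theorem 1.4** ([11, Theorem 2.1]) *A set of interval jobs of span $S$ and total work $w$ can be scheduled in polynomial time on machines of capacity 1, with total busy time at most $S+4w$.*

## 2 Packing Requests into Generated Slots

This section treats a packing problem whose containers are produced by a system of rules. It does not refer to machines.

**Definition 2.1** An *item* has a *color*, a *size* in $\{1,2,4,\dots\}$ and a *window*, which is a bounded closed interval. Its *class* is the pair (color, size). Each color has a positive integral unit weight. The *weight* $w(x)$ of an item is its size times this unit weight.

A *packing* of a multiset $X$ into a multiset $Y$ maps each $x\in X$ to some $y\in Y$ of the same color whose window is contained in that of $x$. The total size mapped to $y$ may not exceed the size of $y$. The packing is *strict* if every item is mapped to an item of its own class.

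Packings can be composed, and the items mapped to $y$ weigh at most $w(y)$. We write $+$ for the union of multisets. A *request* is an item whose window endpoints are distinct multiples of its size.

**Definition 2.2** A *slot system* consists of *symbols* and *rules*. Each symbol $A$ has a nonempty open interval $I(A)$, and there is a start symbol with interval $\mathbb R$. A rule has:

- a symbol $A$, its *head*, and a nonnegative cost;
- a list of *child* symbols, whose intervals are disjoint subintervals of $I(A)$;
- a multiset of items, its *slots*, whose window endpoints lie in the closure of $I(A)$ and in no child's interval.

A *plan* is a finite rooted tree of rules. The head of the root is the start symbol, and the heads of the children of a node are the child symbols of its rule. The cost and the slots of a plan are the sums over its nodes.

The system is *$c$-bounded* if there are at most $c$ colors, each rule has at most $c$ children and at most $c$ distinct slot windows, and each slot of size $b$ has a window of length at most $cb$.

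**Theorem 2.1** *Fix an integer $c$ and $\zeta>0$. Suppose we are given a $c$-bounded slot system, a set $\mathcal D$ of requests of total weight $W$, a number $\lambda>0$, and an integer $N\ge W$ such that some plan has at most $N$ nodes. In time polynomial in $N$ and the input size, we can find a plan $\Pi$, a set $U\subseteq\mathcal D$ and a packing of $\mathcal D\setminus U$ into the slots of $\Pi$, such that*
$$\mathrm{cost}(\Pi)+\lambda w(U)\le \mathrm{cost}(\Pi^*)+\lambda\big(w(U^*)+\zeta W\big)$$
*whenever $\Pi^*$ is a plan with at most $N$ nodes and $\mathcal D\setminus U^*$ packs strictly into its slots.*

Assume $N\ge2$ and let $L=\lceil\log_2N\rceil+1$, so the requests have at most $L$ sizes. Let $\xi<1$ be a positive constant, to be chosen in terms of $c$ and $\zeta$, and let $\gamma=\xi/L$.

### 2.1 Two Rounding Lemmas

A *pool* is a multiset of items with a common color and a common window. Its *tail* $t(b)$ is the total size of its items of size at least $b$.

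Consider items of the pool's color whose windows contain the pool's window. They pack into the pool if and only if their tails are at most those of the pool. Necessity is clear. For sufficiency, insert them in non-increasing order of size. When an item of size $b$ is inserted, the free space in each container of size at least $b$ is a multiple of $b$, and their total free space is at least $b$.

A pool is *round* if its total size is at most $N$ and, for some $u\in\{1,2,4,\dots\}$, all its tails are multiples of $u$ and at most $2u/\gamma$.

**Lemma 2.2** *For a given color and window there are $N^{O(1)}$ round pools. For every pool $P$ of total size at most $N$ there is a round pool $P'$ that packs into $P$, and into which $P$ packs after losing weight at most $\gamma w(P)$.*

**Proof:** A round pool is determined by $u$ and a monotone sequence of $L$ integers in $[0,2L/\xi]$. This leaves $2^{O(L)}$ choices.

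If $\gamma t(1)<2$, then $P$ is round with $u=1$. Otherwise, let $u$ be the largest power of two that is at most $\gamma t(1)$, and put $t'(b)=u\lfloor t(b)/u\rfloor$. The tails with $b\ge u$ do not change. Each difference $t'(b)-t'(2b)$ is thus a nonnegative multiple of $b$, so $t'$ defines a round pool $P'$. It packs into $P$, since $t'\le t$.

Now discard items of $P$ of size less than $u$, largest first, until their total size is exactly $u$ or none is left. The tail at $b<u$ becomes $\max\{t(b)-u,\,t(u)\}\le t'(b)$. ■

**Lemma 2.3** *Let $Q$ be a set of requests of one class whose windows share a point. In polynomial time we can shrink their windows so that only $O(1)$ distinct windows remain and the following holds. If a subset of $Q$ packs strictly into some slots, then after the shrinking all but at most $2\xi|Q|$ of its members pack strictly into the same slots.*

**Proof:** Let $b$ be the common size, $t$ the largest left endpoint, and $q=\lceil\xi|Q|\rceil$. Mark the point $t+cb$, all right endpoints that are at most $t+cb$, and the right endpoints of ranks $1,q+1,2q+1,\dots$ in increasing order. Since endpoints are multiples of $b$, there are $O(c+1/\xi)$ marks. Lower every right endpoint to the last mark not exceeding it. Treat the left endpoints symmetrically.

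Each new window contains the part of the old one that lies in $[t-cb,t+cb]$. A slot that contains $t$ can therefore keep its request.

For the slots to the right of $t$, only right endpoints matter. Consider the requests in these slots. For every $x$, at most $q-1$ of them have their right endpoint moved from above $x$ to at most $x$. Hence the $(i+q-1)$-th smallest new endpoint is at least the $i$-th smallest old one. We discard the $q-1$ requests with the smallest new endpoints, or all of them if there are fewer. The others are assigned, in order, to the slots sorted by right endpoint. The slots to the left of $t$ are symmetric, and $q-1<\xi|Q|$. ■

### 2.2 Fragments

A *fragment* is a tree of rules like a plan, with two differences. Its root may have any head $A$, and at most one child symbol $B$, the *hole*, is left unexpanded. Its *type* is $\tau=(A,B)$, where $B$ may be absent.

The *range* $\mathrm{ran}(\tau)$ is $I(A)$ minus the closure of $I(B)$. It consists of at most two open intervals, the *sides*. The endpoints of $I(A)$ and $I(B)$ are the *corners*. Let $\mathcal D(\tau)$ be the set of requests whose windows lie in $\mathrm{ran}(\tau)$. We use the same notation for a fragment and for its type. The interval of a node is the interval of its head.

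**Observation 2.4** *Let $F$ be a fragment contained in a plan.*

*(a) Every endpoint of a slot of $F$ is a corner of $F$ or lies in $\mathrm{ran}(F)$.*

*(b) For a node outside $F$, no endpoint of its interval or of its slots lies in $\mathrm{ran}(F)$.*

*(c) For $t\in\mathrm{ran}(F)$, the lowest node whose interval contains $t$ belongs to $F$. In particular, disjoint fragments have disjoint ranges.*

*(d) If $F'\subseteq F$ is a fragment, then $\mathrm{ran}(F')\subseteq\mathrm{ran}(F)$.*

All four statements follow from three facts. Intervals are nested along paths. Incomparable nodes have disjoint intervals. The slot endpoints of a node avoid the intervals of its proper descendants.

**Lemma 2.5** *Let two nonnegative weight functions on the nodes of a fragment be given. We can delete at most 13 nodes, called pivots, so that each remaining component is a fragment with at most a quarter of each total weight.*

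**Proof:** For each function, repeatedly select a lowest node whose remaining subtree has more than a quarter of the total weight, and cut off that subtree. This selects at most three nodes per function. Select also the parent of the hole. Closing these at most seven nodes under lowest common ancestors gives at most 13 pivots. No component has two pivots directly below it, because it would then contain their lowest common ancestor. ■

An *outline* for $\tau$ is a tree of at most 13 rules and at most $13c+1$ placeholders, each labeled by a type. It must become a fragment of type $\tau$ when every placeholder is replaced by a fragment of its type. There are polynomially many outlines, and every split given by Lemma 2.5 has one.

### 2.3 The Dynamic Program

Put mass $w(x)$ at each endpoint of the window of each request $x$. Call this measure $\nu$; its total mass is $2W$. For each power of two $u\in[\gamma/2,2N]$, let the grid $\Gamma_u$ consist of the first times $t$ at which $\nu((-\infty,t])$ reaches $u,2u,3u,\dots$. An interval that avoids $\Gamma_u$ has mass less than $u$. Any interval $I$ contains at most $\nu(I)/u+1$ points of $\Gamma_u$.

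A *group* is specified by $u$ and four points $x_1\le x_2<x_3\le x_4$ of $\Gamma_u$. It consists of the requests whose windows begin in $[x_1,x_2]$ and end in $[x_3,x_4]$. Apply Lemma 2.3 to each class in the group. A *bundle* $\beta$ is the set of all members with a given class and a given shrunk window. A *copy* of $\beta$ is an item with this class and this window. A group has $O(L)$ bundles.

A bundle is *live* in $\tau$ if an endpoint of its window lies in $\mathrm{ran}(\tau)$. A group is *near* $\tau$ if, for some corner of $\tau$, at most $2/\gamma+1$ points of $\Gamma_u$ lie between this corner and each $x_j$. Only $L^{O(1)}$ groups are near $\tau$.

**Definition 2.3** Let $C$ be a constant, fixed below. A *list* for $\tau$ consists of at most $C\log_2L$ groups near $\tau$, each with an integral *age* $0\le a\le\log_2(CL)$, such that
$$\Phi=\sum_{\beta}2^{a(\beta)}\cdot\#\{\text{endpoints of }\beta\text{ in }\mathrm{ran}(\tau)\}\le CL .$$
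The sum is over the bundles of the listed groups, and $a(\beta)$ is the age of the group of $\beta$. A *profile* for $\tau$ is a multiset made of:

- one round pool, possibly empty, for each color and each window whose endpoints are corners of $\tau$;
- for each live bundle $\beta$ of some list, a number of copies of $\beta$ that is at most $|\beta|$ and is a multiple of $\lceil\xi|\beta|2^{-a(\beta)}\rceil$.

**Lemma 2.6** *Each type has $N^{O(1)}$ profiles, and they can be enumerated in polynomial time.*

**Proof:** There are $O(1)$ pools, to which Lemma 2.2 applies. There are $2^{O(\log^2L)}$ lists. For a live bundle of age $a$, the number of copies has at most $2^a/\xi+1\le(2/\xi)^{2^a}$ possible values. A list therefore allows at most $(2/\xi)^{\Phi}=2^{O(L)}$ choices. ■

Let $Y$ consist of $O(1)$ pools and any number of copies of bundles. Let $\mathrm{loss}(X,Y)$ be the least weight that must be discarded from $X$ so that the rest packs into $Y$, where a copy may receive only an item of its own class.

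This value can be computed in time polynomial in $|Y|$ and the total size of $X$. Process the sizes in decreasing order. Record the total size sent so far to each pool, which may not exceed the current tail of that pool. For each size, try all vectors that give the number of items sent to each pool, and assign as many items as possible by a flow computation.

For a type $\tau$, a profile $X$ and $0\le h\le L$, define $V(\tau,X,0)=\infty$ and
$$V(\tau,X,h)=\min\Big\{c_0+\lambda\cdot\mathrm{loss}\Big(X+\mathcal N,\ S_0+\sum_iX_i\Big)+\sum_iV(\tau_i,X_i,h-1)\Big\}.\tag{1}$$
The minimum is over all outlines for $\tau$ and all profiles $X_i$ for their placeholder types $\tau_i$. Here $c_0$ and $S_0$ are the cost and the slots of the rules in the outline, and $S_0$ is viewed as $O(1)$ pools. The requests in $\mathcal N=\mathcal D(\tau)\setminus\bigcup_i\mathcal D(\tau_i)$ are called *new*. The whole table is computed in polynomial time.

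**Lemma 2.7** *If $V(\tau,X,h)$ is finite, we can find in polynomial time a fragment of type $\tau$ and a packing of part of $X+\mathcal D(\tau)$ into its slots, such that the cost plus $\lambda$ times the unpacked weight is at most $V(\tau,X,h)$.*

**Proof:** Use induction on $h$. Substitute the fragments found for the $\tau_i$ into the outline, and compose the packings. If an item of $X_i$ is left unpacked, we discard the items that were packed into it, which weigh no more than it does. The recursion has depth at most $L$ and constant branching. ■

### 2.4 Analysis

Let $\tau_0$ be the type of a plan, so $\mathcal D(\tau_0)=\mathcal D$. Fix $\Pi^*$ and $U^*$ as in Theorem 2.1.

**Lemma 2.8** *For suitable constants $\xi$ and $C$, we have $V(\tau_0,\emptyset,L)\le\mathrm{cost}(\Pi^*)+\lambda(w(U^*)+\zeta W)$.*

**Proof:** We split $\Pi^*$ recursively and give each fragment $F$ in the recursion a multiset $X_F$ of pools and copies. We start with $X_{\Pi^*}=\emptyset$ and maintain the following invariant.

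$(\dagger)$ The multiset $X_F+(\mathcal D(F)\setminus U^*)$ packs into the slots of $F$, and every item that is not in a pool occupies a slot of its own class.

Each split forms some groups. The list of $F$ consists of the groups formed at its ancestors in the recursion that have a bundle live in $F$. Groups formed at the parent have age 0, those formed at the grandparent have age 1, and so on. Let $\Phi(F)$ be the value of $\Phi$ for this list. We process $F$ in four steps.

*Step 1: Split.* Each endpoint counted in $\Phi(F)$ lies in $\mathrm{ran}(F)$. Charge its contribution to the lowest node whose interval contains it. Apply Lemma 2.5 to these charges and to unit weights, and call the components $F_i$.

*Step 2: Form groups.* Discard the new requests that belong to $U^*$. Consider a side $I$ of $F$ with $\nu(I)>0$, and let $u$ be the power of two with $\gamma\nu(I)/2<u\le\gamma\nu(I)$. The corners of the $F_i$ cut $I$ into *pieces*, which are single corners and open intervals. There are at most $C_0$ pieces, where $C_0$ depends only on $c$.

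Suppose a new request has both endpoints in one piece. This piece is an open interval without corners. It meets no $\mathrm{ran}(F_i)$, since it would then lie in that range and the request would not be new. By Observation 2.4(a), the slot of this request belongs to a pivot, and we leave the request there.

For each piece, call the interval from its first to its last point of $\Gamma_u$ its *core*. The part of the piece outside the core has mass at most $2u$. Among the new requests in $I$ with endpoints in different pieces, discard those that have an endpoint outside the cores. For every two nonempty cores, form the group that they specify. Using Lemma 2.3, replace the surviving members of each group by copies of their bundles and repack them into the same slots. This discards at most a $2\xi$ fraction of the weight of the group.

The window of any member of such a group contains a corner of some $F_j$. By Observation 2.4(b), this corner lies in no $\mathrm{ran}(F_i)$, so the member is new. Each request is new in exactly one split. Hence all groups formed during the recursion are disjoint.

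*Step 3: Distribute.* By Observation 2.4(b), the requests of $\mathcal D(F_i)\setminus U^*$ occupy slots of $F_i$. Every other surviving item is either in a slot of a pivot, where it stays, or in a slot of some $F_i$, to which we pass it.

Consider an item passed to $F_i$ that is not a copy of a bundle live in $F_i$. Neither endpoint of its window lies in $\mathrm{ran}(F_i)$. Shrink the window to the first and last corners of $F_i$ that it contains. By Observation 2.4(a), it still contains the window of its slot. Collect these items into pools by color and window.

*Step 4: Round.* For each bundle live in $F_i$, round the number of copies passed to $F_i$ down to a multiple of $\lceil\xi|\beta|2^{-a(\beta)}\rceil$. Replace each pool $P$ by the round pool $P'$ of Lemma 2.2. The result is $X_{F_i}$. Since $P'$ packs into $P$, invariant $(\dagger)$ holds for $F_i$.

No step increases weight, so the multisets $X_F$ at any one depth weigh at most $W$ in total. In particular, Lemma 2.2 does apply in Step 4. The number of nodes drops by a factor of four in each split, so there are at most $L$ depths.

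We next check that each $X_F$ is a profile. A split forms $O(1)$ groups, whose bundles have at most $C_1L$ endpoints, for a constant $C_1$ that depends on $c$ and $\xi$. All older contributions double. By Step 1 and Observation 2.4(c),(d),
$$\Phi(F_i)\le 2\cdot\Phi(F)/4+C_1L .$$
Thus $\Phi(F)\le2C_1L$ for all $F$. A listed group has a live bundle, so its age is at most $\log_2(2C_1L)$. The list therefore has $O(\log L)$ groups. These bounds determine $C$.

Suppose a listed group was formed in the side $I$ of an ancestor. The windows of its bundles lie in $I$, and one of them has an endpoint in a side of $F$. By Observation 2.4(d), that side lies in $I$, so $F$ has a corner in the closure of $I$. Since $|\Gamma_u\cap I|\le2/\gamma+1$, the group is near $F$. Hence $X_F$ is a profile.

The loss term in (1) is at most the weight discarded in Steps 2 and 4. Over the whole recursion, the discarded weight is bounded as follows.

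- The requests of $U^*$ contribute $w(U^*)$.
- Endpoints outside the cores contribute at most $2C_0\gamma\nu(I)$ per side. The sides at one depth are disjoint, so the total is at most $4C_0\gamma LW=4C_0\xi W$.
- Shrinking windows in the groups contributes at most $2\xi W$.
- At each age, a bundle is live in at most two fragments. Rounding its counts loses at most $2\sum_{a\ge0}\xi2^{-a}w(\beta)$. The total is at most $4\xi W$.
- Rounding the pools contributes at most $\gamma W$ per depth, and $\xi W$ in total.

Every node of $\Pi^*$ is a pivot exactly once. The lemma follows for $\xi\le\zeta/(4C_0+7)$. ■

**Proof of Theorem 2.1:** Apply Lemma 2.7 to $V(\tau_0,\emptyset,L)$ and use Lemma 2.8. ■

## 3 Real-time Scheduling: Theorem 1.1

We use the following constants:
$$\mu=\frac6\varepsilon,\qquad \lambda=\frac{40\mu}{\varepsilon},\qquad \zeta=\frac\varepsilon\lambda,\qquad \delta=\zeta^2,\qquad G=1+3\varepsilon,$$
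$$k=\Big\lceil\frac{\log_2(2\mu+3)+2}{\zeta}\Big\rceil,\qquad K=2^k,\qquad \theta=\frac{\varepsilon\delta}{8K^2},\qquad \eta=K^2\theta .$$
We also put $\sigma=\theta/n$. Both 1 and $\delta$ are multiples of $\theta$. Moreover, $\eta\le\varepsilon/8$ and $\theta\le\varepsilon^2/32$.

### 3.1 Rounding

Let $p_{\max}$ be the largest processing time. Each job with $p(J)\le\varepsilon p_{\max}/n$ gets a machine of its own, at total cost at most $\varepsilon\mathrm{OPT}$. Remove these jobs, and scale time so that the shortest remaining job has length $(\mu+1)K$. Then $p_{\max}=O(n)$.

For a length $p\ge(\mu+1)K$, let $b(p)\ge K$ be the largest power of two with $(\mu+1)b(p)\le p$. A job of length $p$ has *size* $b=b(p)$ and *rounded length* $mb$, where
$$m=\min\{\lfloor p/b\rfloor-1,\ 2\mu-1\}.$$
Then $\mu\le m<2\mu$ and $mb\ge p-3b\ge p/(1+\varepsilon)$.

An interval is *standard* if, for some power of two $b\ge1$, its endpoints are multiples of $b$ and its length is $mb$ with $\mu\le m<2\mu$. A *placement* of a job is a standard interval of its rounded length inside its window. At speed $1+\varepsilon$, a job can be run within any of its placements.

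A job *fits* in an interval $H$ if $H$ overlaps its window in length at least $p(J)$. In that case $H$ contains a placement of the job, because $(m+1)b\le p$.

A job is *wide* if $R(J)>\delta$, and *narrow* otherwise. Round wide demands up to multiples of $\theta$, and narrow demands up to multiples of $\sigma$. This raises a feasible load by at most $\theta/\delta+n\sigma\le2\varepsilon$. From now on, load and work refer to rounded demands and rounded lengths. The total work $W$ is at most $2\,\mathrm{OPT}$.

Fix an optimal schedule of the unrounded jobs in which every machine is busy during a single interval. Slide each machine to the left until one of its jobs starts at its release time. The interval of each machine now lies within distance $np_{\max}$ of a release time.

Let $\Lambda^*$ be the least power of two that is at least $Knp_{\max}$. For $s\in\{0,\dots,k-1\}$ and $z\in\{0,\dots,\Lambda^*-1\}$, translate the instance by $z$ and put $\Lambda_i=2^sK^i$ for $i\ge0$. The multiples of $\Lambda_i$ cut the line into *cells of level $i$*.

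A job or machine of length $p$ has the *level* $i\ge1$ for which $\Lambda_{i-1}\le b(p)<\Lambda_i$. The level of a job is at most that of its machine. A job or machine of level $i$ is *bad* if the interior of its interval in the optimal schedule contains a multiple of $\Lambda_i$. Otherwise it is *good*. A good job on a good machine is *retained*.

**Lemma 3.1** *For some $(s,z)$, the bad machines have total length at most $3\zeta\mathrm{OPT}$, and the jobs that are not retained have total work at most $6\zeta\mathrm{OPT}$.*

**Proof:** Choose $s$ and $z$ uniformly. For an interval of length $p$ and level $i$, we have $\Lambda_i=2^hb(p)$, where $h$ is uniform in $\{1,\dots,k\}$. The interval contains at most $(2\mu+3)b(p)$ integers. It is therefore bad with probability at most
$$\frac1k\sum_{h=1}^k\min\{1,(2\mu+3)2^{-h}\}\le\zeta .$$
For some outcome, the length of the bad machines plus the work of the bad jobs is at most $\zeta(\mathrm{OPT}+W)\le3\zeta\mathrm{OPT}$. The work on a machine is at most twice its length. ■

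Fix such a pair. Shrink each job of the optimal schedule to a placement. Extend the interval of each machine, of length $p$, outward to multiples of $b(p)$. This lengthens it by a factor of at most $1+\varepsilon$. Call the result the *reference schedule*.

In this schedule, a good job or machine of level $i$ occupies consecutive cells of level $i-1$ inside one cell of level $i$. Let $\mathcal T$ consist of $\pm\infty$ and the integers within distance $2np_{\max}$ of a release time. It has polynomial size and contains every integer in the closure of a machine interval.

### 3.2 The Slot System

A color is a pair $(h,m)$ with $\mu\le m<2\mu$. The *height* $h$ is either $\sigma$ or a multiple of $\theta$ in $(\delta,1]$. An item of this color and of size $b$ has weight $hmb$. In units of $\sigma$, these weights are integers and $W$ is polynomial in $n$, as Theorem 2.1 requires.

Consider a job of size $b$, rounded length $mb$ and rounded demand $R$. If it is wide, it gives one request of color $(R,m)$. If it is narrow, it gives $R/\sigma$ requests of color $(\sigma,m)$. These requests have size $b$, and their window is the smallest closed interval that contains all placements of the job. Their total weight is the work of the job.

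A slot is given by a height $h$ and a standard interval of length $mb$. It has color $(h,m)$, size $b$, and the closure of that interval as its window. Slots of height $\sigma$ are called *slivers*.

Every symbol carries a set $\mathcal K$ of jobs. The allowed sets are the Boolean combinations of at most $4K^2+2$ conditions of the forms
$$J\text{ fits in }(x,y),\qquad r(J)+p(J)>x,\qquad d(J)-p(J)<x,\qquad\text{where }x,y\in\mathcal T .$$
There are polynomially many allowed sets.

A rule may *open* machines, each for a bounded interval with endpoints in $\mathcal T$. Its cost is the total length of these intervals. Every rule must satisfy the following condition.

**Covering condition:** Each job in the set of the head fits in the interval of a machine opened by the rule, or belongs to the set of a child.

There are two kinds of symbols.

**Gap symbols** have the form $(I,\mathcal K)$, where $I$ has endpoints in $\mathcal T$. The start symbol is $(\mathbb R,\mathcal J)$. A rule for a gap symbol has no slots and opens at most $K+1$ machines. It has at most three children, with disjoint intervals inside $I$. Each child is a gap symbol, or a block symbol with $Y=\emptyset$.

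**Block symbols** have the form $(I,i,Y,\mathcal K)$. Here $I$ is the interior of a run of consecutive cells of level $i-1$ inside one cell of level $i$, and all integers in its closure belong to $\mathcal T$. The multiset $Y$ gives the loads of at most $n$ *inherited* machines. These loads are multiples of $\sigma$ in $[0,G]$, and all but at most one are multiples of $\theta$.

A rule for this block symbol describes at most $n$ machines, as follows.

1. Each inherited machine is active throughout $I$. Its *base load* is its load in $Y$, possibly rounded up to a multiple of $\theta$.
2. Each machine opened by the rule is active on a run of cells of $I$ and has base load 0.
3. Each machine receives slots whose intervals are runs of cells in which it is active. In each cell, its base load plus the heights of its slots is at most $G$.
4. All machines but at most one are *coarse*. This means that the base load is a multiple of $\theta$ and the number of slivers on each interval is a multiple of $n$.
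5. If $i>1$, each cell of $I$ gives a child block symbol of level $i-1$ with an empty job set. The child inherits the machines active in that cell, with their total loads there.

A block has at most $K^2$ runs of cells, so a coarse machine has $O(1)$ possible descriptions. A rule is determined by the number of machines with each description and by the exceptional machine, which has $n^{O(1)}$ descriptions. The system thus has polynomial size, and it is $c$-bounded for a constant $c$.

Following the inherited machines down the tree gives the next statement. Its last part comes from the covering condition.

**Observation 3.2** *A plan $\Pi$ defines machines whose intervals have total length $\mathrm{cost}(\Pi)$. Each slot lies on one of these machines, within its interval. The slots of a machine have total height at most $G$ at all times. Every job fits in the interval of some machine.*

### 3.3 A Near-Optimal Plan

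We regard the machine intervals of the reference schedule as open. A *cluster* is a connected component of the union of the intervals of the good machines.

Let $i$ be the highest level of a good machine in a cluster $Z$. Call the intervals of its good machines of level $i$ the *top intervals* of $Z$. A good machine of lower level lies inside one cell of level $i-1$, so it covers no endpoint of a top interval. It follows that $Z$ is the union of its top intervals, and that every good machine in $Z$ lies inside a top interval. It also follows that $Z$ is a run of cells of level $i-1$ inside one cell of level $i$.

Let $A_Z$ be the block symbol with interval $Z$, level $i$ and no inherited machines, whose set consists of the jobs that fit in a top interval of $Z$.

**Lemma 3.3** *There is a fragment with head $A_Z$ and no hole that opens exactly the good machines of $Z$, and into whose slots the requests of the retained jobs in $Z$ pack strictly.*

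**Proof:** We choose the rules from the top down. The rule for a block of level $i$ opens the good machines of level $i$ in the block. The inherited machines are then the good machines of higher level that contain the block. For each request of a retained job of level $i$ in the block, the rule creates a slot at the placement of that job. The covering condition holds at $A_Z$, and it is vacuous below.

Slots of wide jobs stay on their reference machines. It remains to distribute the slivers.

For an inherited machine $M$, let $y(M)$ be its load in $Y$. Let $o(M)$ be its load in the reference schedule from retained jobs of level greater than $i$; this load is constant on the block. The *credit* of $M$ is $o(M)+\varepsilon-y(M)$. At most one inherited machine is designated as the *sink*, and a sink may later be *retired*. We maintain two invariants.

(i) All credits are nonnegative, and the credit of the sink is at least $\theta$. All loads in $Y$, except that of the sink, are multiples of $\theta$.

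(ii) Summing over the inherited machines, $\sum_M(y(M)-o(M))\le\sum_M(\eta+\theta\rho(M))$. Here $\rho(M)$ is the number of times that $M$ was retired on the path from $A_Z$.

Both are trivial when no machine is inherited. Otherwise, we first update the sink. If its credit is below $2\eta$, we retire it and round its load up to a multiple of $\theta$. This preserves (i) and (ii). If there is now no sink, we appoint a machine of largest credit.

We claim that the average credit at this point is at least $3\varepsilon/4$. By induction, each earlier sink had credit at least $3\varepsilon/4$ when it was appointed. It had credit below $2\eta\le\varepsilon/4$ when it was retired. Since $o(M)$ never decreases along a path, $y(M)$ grew by at least $\varepsilon/2$ in between. As $y(M)$ never decreases and is at most $G\le2$, we have $\rho(M)\le4/\varepsilon$. Thus $\eta+\theta\rho(M)\le\varepsilon/4$, and (ii) gives the claim. In particular, the current sink has credit at least $2\eta$.

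Now put every sliver on its reference machine. On each newly opened machine, add dummy slivers until the number on each interval is a multiple of $n$. This adds load at most $\eta$.

On each inherited machine, remove slivers until the number on each interval is a multiple of $n$. The heights removed from one machine sum to less than $\eta$. For each interval, collect the slivers removed from all machines into *boxes* of $n$ slivers, each of height $\theta$. The slivers left outside the boxes have total height less than $\eta$.

Give these leftover slivers to the sink, and deduct their total height from its credit. At least $\eta\ge\theta$ remains. Then give each box to an inherited machine of largest remaining credit, and deduct $\theta$. The average remaining credit never falls below $3\varepsilon/4-\eta\ge2\theta$. Hence each recipient keeps credit at least $\theta$.

In every cell of the block, the new credit of an inherited machine is at least its remaining credit. A newly opened machine has credit at least $\varepsilon-\eta$. All machines except the sink are coarse. So (i) holds in each cell, and all loads are at most $1+2\varepsilon+\varepsilon=G$. Slivers were moved only among inherited machines, all of which are active in every cell. So (ii) holds as well. ■

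**Lemma 3.4** *There is a plan with $O(|\mathcal T|\log n)$ nodes and cost at most $(1+2\varepsilon)\mathrm{OPT}$ into whose slots the requests of all retained jobs pack strictly.*

**Proof:** We join the fragments of Lemma 3.3 by gap rules.

A *patch* is a connected component of the union of the intervals of the bad machines. The patches have total length at most $6\zeta\mathrm{OPT}$. The *hosts* are the patches and the top intervals of the clusters. Every job, retained or not, fits in a host.

We define disjoint open intervals, called *zones*, each with a set $\mathcal H(Z)$ of at most $2K^2$ hosts.

- Each cluster $Z$ that is not contained in a patch is a zone. The set $\mathcal H(Z)$ consists of its top intervals and of the patches that meet $Z$ and contain one of its at most $K+1$ cell boundaries, its endpoints included.
- From each patch, remove the closures of the zones of the first kind. Such a zone contains an endpoint of every patch that it meets, so the remainder is an interval. If it is nonempty, it is a zone $Z$, and $\mathcal H(Z)$ consists of this patch alone.

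Every cluster lies in a zone, every host meets a zone, and every member of $\mathcal H(Z)$ meets $Z$. A patch belongs to at most three sets $\mathcal H(Z)$. Moreover:

$(*)$ Every host that meets a zone $Z$ is contained in a member of $\mathcal H(Z)$.

For a zone of the first kind, an unlisted patch that meets it lies inside one of its cells, and hence inside a top interval. For a zone of the second kind, every cluster that meets it lies in its patch.

Let $H(Z)$ be a longest member of $\mathcal H(Z)$. For zones $Z'<Z''$, let $\mathcal K(Z',Z'')$ be the set of jobs $J$ that fit in no member of $\mathcal H(Z')\cup\mathcal H(Z'')$ and satisfy
$$r(J)+p(J)>\sup H(Z')\qquad\text{and}\qquad d(J)-p(J)<\inf H(Z'').$$
We also allow $Z'=-\infty$ and $Z''=+\infty$, omitting the corresponding conditions. All these job sets are allowed.

Take $J\in\mathcal K(Z',Z'')$ and a host $H$ in which it fits. By $(*)$, $H$ meets neither $Z'$ nor $Z''$. Since $\sup H\ge r(J)+p(J)>\inf Z'$, it lies to the right of $Z'$. Likewise, it lies to the left of $Z''$. So $H$ meets a zone $Z$ strictly between them, and by $(*)$ the job fits in a member of $\mathcal H(Z)$. In particular, $\mathcal K(Z',Z'')$ is empty if no zone lies between $Z'$ and $Z''$.

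Suppose that some zone lies between them. We give a rule for the gap symbol that consists of the interval between $Z'$ and $Z''$ and the set $\mathcal K(Z',Z'')$. Choose the zone $Z$ between them for which $H(Z)=(x,y)$ is longest. The rule opens the patches in $\mathcal H(Z)$. Its outer children are the gap symbols for $(Z',Z)$ and $(Z,Z'')$, each omitted if it contains no zone.

If $Z$ is of the first kind, the middle child is $A_Z$. Otherwise it is $(Z,\emptyset)$, from which rules of cost zero produce the symbols of the clusters inside $Z$ one at a time.

We verify the covering condition for $J\in\mathcal K(Z',Z'')$. If $J$ fits in a member of $\mathcal H(Z)$, then it fits in an opened patch or belongs to the set of $A_Z$. Otherwise $\min\{d(J),y\}-\max\{r(J),x\}<p(J)$. By the choice of $Z$ we have $p(J)\le y-x$, and also $p(J)\le d(J)-r(J)$. Hence $r(J)+p(J)>y$ or $d(J)-p(J)<x$. Thus $J$ belongs to $\mathcal K(Z,Z'')$ or to $\mathcal K(Z',Z)$.

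Starting from $(-\infty,+\infty)$, we obtain a plan that opens each good machine once and each patch at most three times. Its cost is at most $(1+\varepsilon+18\zeta)\mathrm{OPT}\le(1+2\varepsilon)\mathrm{OPT}$. It has $O(n)$ gap nodes, and $O(|\mathcal T|)$ block nodes on each of $O(\log n)$ levels. ■

### 3.4 The Algorithm

The *excess* of a machine is $\int\max\{0,\mathrm{load}(t)-G\}\,dt$. A small excess can be removed cheaply.

**Lemma 3.5** *Suppose the jobs of a machine occupy placements and have excess $\Delta$. In polynomial time we can move some of them to new machines of capacity 1 and total busy time at most $\lambda\Delta$, so that the remaining load is at most $G+\varepsilon$.*

**Proof:** Let $E$ be the set of times at which the initial load exceeds $G+\varepsilon$. Its measure is at most $\Delta/\varepsilon$. Scan the jobs in non-increasing order of size. Keep a job if the kept load stays at most $G+\varepsilon$, and evict it otherwise.

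When a job of size $b$ is evicted, its endpoints and those of all earlier jobs are multiples of $b$. Its placement therefore contains an interval of length $b$ that lies in $E$. This is at least a $1/(2\mu)$ fraction of the placement.

The union of the evicted placements has a subcover in which each point is covered at most twice. Hence their span is $S\le4\mu\Delta/\varepsilon$. Their work is at most $GS+\Delta\le2S+\Delta$. Theorem 1.4 schedules them with busy time at most $9S+4\Delta\le\lambda\Delta$. ■

**Approximation Scheme:**

1. Remove the very short jobs and round the others, as in Section 3.1. Perform Steps 2–5 for every pair $(s,z)$, and output the cheapest schedule found.
2. Build the slot system. Apply Theorem 2.1 with penalty $\lambda$ per unit of work, and with a polynomial $N$ that bounds $W/\sigma$ and the number of nodes in Lemma 3.4. Let $\Pi$ and $U$ be the result. If no plan is found, skip this pair.
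3. In each slot, lay out its requests one after another from the left, in non-increasing order of size. Give each request of $U$ a placement on a machine in whose interval its job fits.
4. For each job, select one of its requests, as described below. Give the whole job the machine and the placement of this request.
5. Apply Lemma 3.5 to every machine.

**Proof of Theorem 1.1:** In Step 3, a request of size $b$ in a slot of color $(h,m)$ receives an interval of length $mb$. This interval starts at a multiple of $b$ and lies in the slot, so it is a placement of the job. The machines needed for $U$ exist by Observation 3.2. The output is therefore feasible at speed $1+\varepsilon$ and capacity $G+\varepsilon=1+4\varepsilon$.

Consider the pair $(s,z)$ of Lemma 3.1. By Theorem 2.1 and Lemma 3.4,
$$\mathrm{cost}(\Pi)+\lambda w(U)\le(1+2\varepsilon)\mathrm{OPT}+\lambda(6\zeta+2\zeta)\mathrm{OPT}=(1+10\varepsilon)\mathrm{OPT}.\tag{2}$$
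Let $f_M(t)$ be the total height of the requests on machine $M$ at time $t$ after Step 3. The packed requests contribute at most $G$. So the functions $f_M$ have total excess at most $w(U)$.

Suppose first that in Step 4 each job selects one of its requests uniformly and independently. The resulting load $\ell_M(t)$ has mean $f_M(t)$. Only narrow jobs have a choice, so its variance is at most $\delta f_M(t)$. Thus
$$\mathbb E\sum_M\int(\ell_M(t)-f_M(t))^2\,dt\le\delta W .$$
This expectation can be computed in polynomial time after any set of selections has been fixed. In Step 4 we fix the selections one at a time without increasing it. By the Cauchy–Schwarz inequality over the machine intervals, and since $\mathrm{cost}(\Pi)\le4\,\mathrm{OPT}$,
$$\sum_M\int|\ell_M(t)-f_M(t)|\,dt\le\sqrt{\delta W\cdot\mathrm{cost}(\Pi)}\le3\zeta\mathrm{OPT}.$$

The total excess before Step 5 is thus at most $w(U)+3\zeta\mathrm{OPT}$. By Lemma 3.5 and (2), the final busy time is at most
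$$\mathrm{cost}(\Pi)+\lambda\big(w(U)+3\zeta\mathrm{OPT}\big)\le(1+13\varepsilon)\mathrm{OPT}.$$
The very short jobs add at most $\varepsilon\mathrm{OPT}$. ■

## 4 Machines of the Original Capacity: Theorem 1.2

We replace each augmented machine by two machines of capacity 1. This requires a gap among the demands close to 1.

**Lemma 4.1** *Let $0<\beta\le1/100$. Consider interval jobs with demands at most 1 and load at most $1+\beta$, none of which has its demand in $(1-100\beta,\,1-\beta]$. They can be divided in polynomial time between two machines of capacity 1.*

**Proof:** Call a job *full* if its demand exceeds $1-\beta$. Full jobs do not overlap each other, and we put them on the first machine. We put all other jobs that overlap a full job on the second machine.

The latter jobs have load at most $4\beta$. While a full job runs, all other jobs together have load less than $2\beta$. At any other time, each of them that is running also runs at the last moments of the previous full job or at the start of the next one.

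It suffices to split the remaining jobs into two sets of load at most $1-4\beta$. Let class 0 contain those of demand above $5\beta$. For $j\ge1$, let class $j$ contain those of demand in $(5\beta2^{-j},\,10\beta2^{-j}]$. Split each class so that, at every time, the numbers of its running jobs in the two sets differ by at most one. Such a split can be found in polynomial time: assigning each job half to each set is a fractional solution, and interval matrices are totally unimodular [14].

Fix a time. If at least two jobs of class 0 are running, each set contains one of them. Each set then has load at most $1+\beta-5\beta$.

Otherwise, let $h\le1-100\beta$ be the load of class 0. In every other class, pair the running jobs across the two sets, leaving at most one unpaired. A set receives at most two thirds of the demand of each pair. The unpaired jobs have total demand at most $10\beta$. Each set thus has load at most
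$$h+\tfrac23(1+\beta-h)+10\beta\le1-4\beta .\qquad■$$

**Proof of Theorem 1.2:** For $\beta=100^{-j}$ with $j=2,\dots,1/\varepsilon+1$, the ranges $(1-100\beta,1-\beta]$ are disjoint and lie above $1/2$. Jobs of demand above $1/2$ cannot overlap on a machine, so their total length is at most $\mathrm{OPT}$. Hence the jobs in one of these ranges have total length at most $\varepsilon\mathrm{OPT}$. Give each of them its own machine.

Apply Theorem 1.1 to the other jobs, with accuracy $\min\{\varepsilon,\beta\}$, and apply Lemma 4.1 to each resulting machine. The total busy time is at most $(2+3\varepsilon)\mathrm{OPT}$. ■

## 5 Moldable Jobs with Constant Capacity: Theorem 1.3

Here $g$ is a constant and the demands are integers. A job can now be given its own machine at a cost proportional to its work. We therefore need neither slivers nor the covering condition.

**Proof of Theorem 1.3:** Keep $\mu=6/\varepsilon$ and put $\zeta=\varepsilon/g$. Define $k$ and $K$ as before, with $(2\mu+3)/\zeta$ in place of $2\mu+3$. For each job, discard the configurations that are longer than its window, and keep only the shortest one for each demand. Let $p(J)$ be the shortest remaining processing time.

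Delete all configurations longer than $p(J)/\zeta$. The jobs that use them in an optimal schedule can instead run alone in their shortest configurations. This raises the optimum by at most $\zeta g\,\mathrm{OPT}=\varepsilon\mathrm{OPT}$, so it suffices to treat the new instance. Remove very short jobs and scale time as in Section 3.1, using the values $p(J)$. All processing times are then $O(n)$. In defining $\Lambda^*$ and $\mathcal T$, let $p_{\max}$ be the longest of them.

Give job $J$ the size $b=b(p(J))$. Round the time of its $i$-th configuration to $m_ib$, where $m_i=\lfloor p_i(J)/b\rfloor-1$. This is at least $p_i(J)/(1+\varepsilon)$. The color of $J$ is the set of its pairs $(R_i(J),m_i)$. Since $m_i\le(2\mu+2)/\zeta$, there are $O(1)$ colors.

The job gives one request, whose window is its own window shrunk to multiples of $b$. Its weight is $(2\mu+2)b$, which lies between $p(J)$ and $2p(J)$. Thus $W\le2g\,\mathrm{OPT}$.

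A slot of a given color and size $b$ selects a pair $(R_i,m_i)$ of that color. It has height $R_i$ and an interval of length $m_ib$ whose endpoints are multiples of $b$. The requests packed into it can run one after another, all in configuration $i$.

Use the slot system of Section 3.2 with these slots, with integral loads at most $g$, and with all job sets empty. Every machine in a block has $O(1)$ descriptions. So the system has polynomial size and is $c$-bounded for a constant $c$.

Define the level of a job by its size. By the calculation in Lemma 3.1, each job and each machine is bad with probability at most $\zeta$. For some $(s,z)$, the jobs that are not retained therefore weigh at most $2\zeta W$. Consider the plan that produces the clusters one at a time, opens the good machines, and gives each retained job a slot on its reference machine. It costs at most $(1+\varepsilon)\mathrm{OPT}$.

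For this pair $(s,z)$, Theorem 2.1 with $\lambda=1$ gives
$$\mathrm{cost}(\Pi)+w(U)\le(1+\varepsilon)\mathrm{OPT}+3\zeta W\le(1+7\varepsilon)\mathrm{OPT}.$$
Running each job of $U$ alone in its shortest configuration costs at most $w(U)$ in total. ■
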